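\documentclass{amsart}

\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Range}{Range}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title[Random Universal Codes at Low Rates]{Random Universal Codes Attain the Gilbert--Varshamov Bound at Low Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
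Best and Lubotzky recently showed that two natural ways of sampling a linear
number of elements of the free group $F_k$ produce bad non-commutative codes.
We ask whether another probability measure can restore the classical
Gilbert--Varshamov (GV) theorem, and we prove that at low rates it can. There
is an absolute constant $\delta_0<1/2$ such that, for every
$\delta_0\leq\delta<1/2$, independent samples from suitable measures become
$\delta$-robust exactly at the rate $1-H_2(\delta)$. The sampled words have
length $O(k)$. This answers a question of Chapman, Dinur, and Lubotzky on word
length and, for these distances, their question whether universal codes achieve
the GV bound. The measures depend on $\delta$, and we show that this is
unavoidable for words of subexponential length. Finally, we prove that all
finitely generated groups with no proper subgroup of index less than $q$ have
codes on the $q$-ary GV bound, provided that $\delta$ is close enough to
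$1-1/q$ in terms of $q$ alone.
\end{abstract}
\maketitle

\section{Introduction}

For an integer $q\geq2$ and $0<\delta<1$, write
\[
H_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta).
\]
The benchmark for the rate of a code of given distance is set by random codes.

\begin{theorem}[Gilbert--Varshamov bound \cite{Gil,Var}]
\label{thm:classical}
Let $0<\delta<1/2$ and $0<\rho<1-H_2(\delta)$. With probability tending to $1$
as $k\to\infty$, a matrix with $\lceil k/\rho\rceil$ independent uniform
columns in $\bbF_2^k$ generates a code of dimension $k$ and normalized distance
at least $\delta$.
\end{theorem}

Chapman, Dinur, and Lubotzky \cite{CDL} replaced the columns by elements of an
arbitrary group.

\begin{definition}
The \emph{detection probability} of a finite tuple $A$ in a nontrivial group
$G$ is
\[
\delta(A;G):=\inf\{1-|A\cap H|/|A|:H\lneqq G\},
\]
where entries are counted with multiplicity. The tuple is
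\emph{$\delta$-robust} if $\delta(A;G)\geq\delta$. Its \emph{rate} is
$\rk(G)/|A|$, where $\rk(G)$ is the least size of a generating set.
\end{definition}

In $\bbF_2^k$, the $\delta$-robust tuples are the columns of the matrices in
the conclusion of Theorem~\ref{thm:classical}. A robust tuple in the free group
$F_k=\langle x_1,\ldots,x_k\rangle$ is called a \emph{universal code}, since
its image in every quotient is equally robust. The first example is the
\emph{universal Hadamard code} $\cH_k$, which consists of the $2^k$ products
$x_S=\prod_{i\in S}x_i$, taken in increasing order, and is $1/2$-robust. The
main result of \cite{CDL} is a universal code with at most $8k$ entries, words
of polynomial length, and detection probability bounded below by a very small
constant. The introduction of that paper asks whether universal codes can
achieve the GV bound, and whether constant rate and distance are possible with
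words of length $O(k)$.

Best and Lubotzky \cite{BL} introduced the following language for random codes.

\begin{definition}
Let $\cG=(G_i,\bbP_i)_{i\geq1}$ be a family of nontrivial finitely generated
groups with probability measures. Let $\bbP_{\cG}(\delta,\rho)$ be the lower
limit of the probability that $\lceil\rk(G_i)/\rho\rceil$ independent samples
from $\bbP_i$ form a $\delta$-robust tuple. The family is
\emph{$(\delta,\rho)$-GV} if this number is positive. Put
\[
R_{\cG}(\delta):=\sup\{\rho\in(0,1):\bbP_{\cG}(\delta,\rho)>0\},
\qquad
\Range(\cG):=\sup\{\delta\in(0,1):R_{\cG}(\delta)>0\},
\]
with $\sup\emptyset=0$.
\end{definition}

They proved that $R_{\cG}$ vanishes identically for the free groups, equipped
with the uniform measure either on $\cH_k$ or on balls of radius at least $7$:
a linear-size sample does not even generate. This leaves open whether the
failure is caused by the group or by the measure. We therefore ask:
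\begin{quote}
\emph{Is there a probability measure on $F_k$ for which
Theorem~\ref{thm:classical} holds, with the same rate?}
\end{quote}

\subsection{Random universal codes}
Our main result is that the answer is positive at all sufficiently low rates.

\begin{theorem}
\label{thm:main}
There are absolute constants $0<\delta_0<1/2$ and $C$ with the following
property. For every $\delta_0\leq\delta<1/2$ there are probability measures
$\bbP_k$ on $F_k$, supported on words of length at most $Ck$, such that a tuple
$A$ of $\lceil k/\rho\rceil$ independent samples satisfies
\[
\lim_{k\to\infty}\bbP[\delta(A;F_k)\geq\delta]=
\begin{cases}
1,&0<\rho<1-H_2(\delta),\\
0,&1-H_2(\delta)<\rho<1.
\end{cases}
\]
In particular, $R_{\cG}(\delta)=1-H_2(\delta)$ for $\cG=(F_k,\bbP_k)_{k\geq1}$.
\end{theorem}

Thus universal codes achieve the GV bound for $\delta_0\leq\delta<1/2$, and
detection probability $1/2-\varepsilon$ requires only $O(k/\varepsilon^2)$
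words. A higher rate would give binary linear codes above the GV rate, and to
our knowledge none has been found. The word length is optimal up to a constant
by \cite[Proposition~6.1]{CDL}.

The constant $\delta_0$ is effective but extremely close to $1/2$, and we do
not decide whether universal codes achieve the GV bound at smaller distances.
As $\delta\to0$ we obtain the GV redundancy only up to a constant factor; see
Corollary~\ref{cor:small}.

In Theorem~\ref{thm:classical} one measure serves all distances, whereas our
measures depend on $\delta$. For words of moderate length this difference is
forced.

\begin{theorem}
\label{thm:range}
Let $\cG=(F_k,\bbP_k)_{k\geq1}$, where $\bbP_k$ is any probability measure
supported on words of length at most $e^{o(k)}$. Then $\Range(\cG)<1/2$.
\end{theorem}

So, among such measures, the supremum of the range is $1/2$ and is not attained.

\subsection{Codes in finitely generated groups}
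For a group without subgroups of small index, the natural benchmark is the
$q$-ary bound. Near the endpoint $1-1/q$, it holds with no further hypothesis
on the group.

\begin{theorem}
\label{thm:qary}
For every integer $q\geq2$ there is $0<\delta_q<1-1/q$ with the following
property. Let $\delta_q\leq\delta<1-1/q$, let $k\geq1$, and let
\[
n\geq\frac{k+q!+3}{1-H_q(\delta)}.
\]
Then there is an $n$-tuple in $F_k$ whose image is $\delta$-robust in every
nontrivial quotient of $F_k$ that has no proper subgroup of index less than $q$.
\end{theorem}

For uniform samples in finite groups of growing rank, \cite{BL} gives the rate
$(1-H_q(\delta))/\mu_{\cG}$ for all $\delta<1-1/q$, where
$\mu_{\cG}\in[1,\infty]$ measures maximal-subgroup growth.
Theorem~\ref{thm:qary} has no such factor and applies to infinite groups. On
the other hand, it covers fewer distances and only asserts that a code exists.

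The difficulty in Theorems~\ref{thm:main} and~\ref{thm:qary} is that $F_k$ has
too many subgroups for a union bound. Our entries have the form
$g_vg_{v'}^{-1}$, where $v,v'$ are drawn from a fixed index set $V$ of linear
size. Such an entry lies in $H$ exactly when $Hg_v=Hg_{v'}$, so a union bound
over partitions of $V$ can replace one over subgroups. We take $g_v=h_vy_u$,
where $y_u$ is shared by a block of boundedly many indices. The $h_v$ are
chosen to exclude all subgroups of index greater than $q$, whatever the $y_u$
may be. This leaves the $y_u$ free to deal with the finitely many subgroups of
index $q$.

Several ingredients come from earlier work. Testing a subgroup at each dyadic
scale is the method of \cite[Theorem~3.8]{CDL}, and our number of tests per
scale follows \cite{GHKPV}. Grouping symbols along an expander goes back to
\cite{ABNNR}, and multiplying along an expander to \cite{INW,RV}. The analysis
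of the latter operation by Hoza, Pyne, and Vadhan \cite{HPV} is the closest
work on large distances. In the present language it gives
$(1/2-\varepsilon)$-robust tuples from $\cH_k$ of size
$2^{\widetilde O(\log k\log(1/\varepsilon))}$. The lifting argument for
Theorem~\ref{thm:qary} is modelled on the lemma of Gasch\"utz \cite{Gas}.

Section~\ref{sec:prelim} records four standard estimates.
Section~\ref{sec:large} constructs the blocks and handles subgroups of large
index. Theorems~\ref{thm:main} and~\ref{thm:range} are proved in
Section~\ref{sec:random}, and Theorem~\ref{thm:qary} in
Section~\ref{sec:groups}. Section~\ref{sec:examples} contains applications.

\section{Preliminaries}
\label{sec:prelim}

Throughout, the index of a subgroup may be infinite, and a group acts on right
cosets by right multiplication. We use the bounded differences inequality
\cite{McD}: if changing one of $n$ independent variables changes $X$ by at most
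$c$, then each of the events $X\geq\bbE X+t$ and $X\leq\bbE X-t$ has
probability at most $e^{-2t^2/(c^2n)}$.

\begin{lemma}[Entropy tilting]
\label{lem:tilt}
Let $0<\delta<1-1/q$ and $\theta:=1-q\delta/(q-1)$. If
$\zeta_1,\ldots,\zeta_n\in\{q-1,-1\}$ and more than $(1-\delta)n$ of them equal
$q-1$, then
\[
\prod_{a=1}^n(1+\theta\zeta_a)\geq q^{n(1-H_q(\delta))}.
\]
\end{lemma}

\begin{proof}
The two possible factors are $q(1-\delta)>1$ and $q\delta/(q-1)\in(0,1)$. Hence
the product is at least
$(q(1-\delta))^{(1-\delta)n}(q\delta/(q-1))^{\delta n}$, which is the stated
bound.
\end{proof}

The next two lemmas bound the fraction of pairs whose members lie in matching
classes.

\begin{lemma}[Expander mixing]
\label{lem:expander}
For every $\lambda>0$ there is a power of two $D$ with the following property.
For every $N\geq1$ there is a list $E$ of $DN$ pairs in $[N]^2$, containing
each index $D$ times in each coordinate, such that for all pairwise disjoint
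sets $X_c\subseteq[N]$ and all pairwise disjoint sets $Y_c\subseteq[N]$,
\[
\bbP_{(u,v)\in E}\Bigl[(u,v)\in\bigcup_cX_c\times Y_c\Bigr]
\leq\sum_c\frac{|X_c||Y_c|}{N^2}+\lambda.
\]
\end{lemma}

\begin{proof}
Expanders of a fixed degree exist on every number of vertices
\cite[Lemma~2.1]{Din}. After adding loops and taking a power, the degree is a
power of two and all nontrivial normalized eigenvalues have absolute value at
most $\lambda$. Let $E$ list the directed edges. By the mixing lemma
\cite[Lemma~2.5]{HLW}, the error for $X_c\times Y_c$ is at most
$\lambda\sqrt{|X_c||Y_c|}/N$. Sum over $c$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Random pairs]
\label{lem:pairs}
Let $0<\alpha,\eta\leq1$, let $V$ be a finite set, and let
$n\geq\eta^{-2}\ln(3/\alpha)|V|$. Choose $n$ independent uniform pairs in
$V^2$. With probability at least $1-e^{-\eta^2n}$, for every partition of $V$
into classes of size at most $\alpha|V|$, at most $(\alpha+\eta)n$ pairs have
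both members in the same class.
\end{lemma}

\begin{proof}
Merge two classes of size at most $\alpha|V|/2$ for as long as possible. This
reduces the claim to partitions with at most $3/\alpha$ classes, of which there
are at most $e^{\eta^2n}$. For each of them, a random pair lies within a class
with probability at most $\alpha$, so the claim fails with probability at most
$e^{-2\eta^2n}$.
\end{proof}

We also need the fact that a random walk spreads out uniformly over all
Schreier graphs of a given degree.

\begin{lemma}[Lazy random walk]
\label{lem:walk}
For all integers $r,s\geq1$ and every $\eta>0$ there is a finite tuple $T$ in
$F_r$ such that $|T\cap Lg|\leq(1/s+\eta)|T|$ for every subgroup $L$ of index
at least $s$ and every $g\in F_r$.
\end{lemma}

\begin{proof}
Form a list from the $2r$ letters $x_i^{\pm1}$ and $2r$ copies of the identity,
and let $T$ consist of all $(4r)^t$ products of $t$ terms of this list. The
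function $f(Lg):=|T\cap Lg|/|T|$ equals $P^t\mathbf 1_L$, where $P$ is the lazy
walk operator on $\ell^2(L\backslash F_r)$. The spectrum of $P$ lies in
$[0,1]$, so
\[
\frac1{4r}\sum_{z\in L\backslash F_r}\sum_{i=1}^r(f(z)-f(zx_i))^2
=\langle(1-P)f,f\rangle
\leq\max_{0\leq x\leq1}(1-x)x^{2t}\leq\frac1{2t}.
\]
Thus $f$ changes by at most $\sqrt{2r/t}$ along an edge. There are at least $s$
cosets within distance $s$ of any coset $z$, and $f$ has total mass $1$. Hence
$f(z)\leq1/s+s\sqrt{2r/t}$, and it suffices to take $t$ large.
\end{proof}

\section{Subgroups of Large Index}
\label{sec:large}

We start with a new construction of good universal codes, in which the words
have linear length.

\begin{proposition}
\label{prop:base}
There are absolute constants $\gamma>0$ and $C$ such that, for every $k\geq1$,
the group $F_k$ has a $\gamma$-robust tuple of at most $Ck$ words, each of
length at most $Ck$.
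\end{proposition}

\begin{proof}
Put $J:=\lceil\log_2k\rceil$. Say that a nonempty set $S\subseteq[k]$ has
\emph{scale} $j$ if $2^{j-1}<|S|\leq2^j$, so that $0\leq j\leq J$.

\medskip\noindent\emph{One scale.}
Let $d_j$ be the least power of two that is at least $128(J-j+1)$. Choose $d_j$
independent uniform maps $[k]\to[2^{j+1}]$. Let $W_j$ list the words $x_Q$,
where $Q$ runs through all their $m_j:=2^{j+1}d_j$ fibres, including the empty
ones.

Let $S$ have scale $j$, and let $X$ count the fibres that meet $S$ in exactly
one point. Then $\bbE X\geq d_j|S|/2$, and changing one of the $d_j|S|$
relevant values changes $X$ by at most $2$. Therefore
\[
\bbP[X<d_j|S|/4]\leq e^{-d_j|S|/32}\leq e^{-2^{j+1}(J-j+1)}.
\]
There are at most $(e2^{J-j})^{2^j}\leq e^{2^j(J-j+1)}$ sets of scale $j$. We
may thus fix the maps so that $X\geq d_j|S|/4\geq m_j/16$ for all of them.

Now let $H\lneqq F_k$, put $S:=\{i:x_i\notin H\}$, and let $j$ be the scale of
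$S$. We have $x_Q\in H$ if $Q\cap S=\emptyset$, and $x_Q\notin H$ if
$|Q\cap S|=1$. Hence:
\begin{enumerate}
\item[(a)] at least $1/16$ of the entries of $W_j$ lie outside $H$;
\item[(b)] for every $j'$, the fraction of entries of $W_{j'}$ outside $H$ is
at most $2^{j-j'-1}$.
\end{enumerate}
In particular, no left coset of $H$ contains more than $15/16$ of $W_j$.

\medskip\noindent\emph{Combining the scales.}
Take $D$ from Lemma~\ref{lem:expander} with $\lambda=1/32$, and fix an integer
$b\geq6$ with $2^b\geq2(b+1)D$. For $b\leq i\leq J$ we have
$m_i/m_{i-b}\geq2^b/(2b+2)\geq D$, so $Dm_{i-b}$ divides $m_i$. Put $A_i:=(1)$
for $i<0$. For $0\leq i\leq J$, repeat the tuple $A_{i-b}$ to obtain
$(c_u)_{u\in[m_i]}$, write $W_i=(w_v)_{v\in[m_i]}$, and set
\[
A_i:=(c_uw_v)_{(u,v)\in E},
\]
where $E$ is the list given by Lemma~\ref{lem:expander} for $N=m_i$. Thus
$|A_i|=Dm_i\leq1024Dk$. Both marginals of $E$ are uniform, so the average word
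length in $A_i$ is at most $\sum_{i'\geq0}k2^{-i'-1}=k$.

Let $H$ and $j$ be as above. Since $c_uw_v\in H$ if and only if
$c_u^{-1}H=w_vH$, at most $15/16+1/32$ of the entries of $A_j$ lie in $H$. By
(b), passing to $A_{j+b},A_{j+2b},\ldots$ increases this fraction by at most
$\sum_{a\geq1}2^{-ab-1}\leq1/64$ in total. So, for some $i\geq0$ with
$J-b<i\leq J$, at least $1/64$ of $A_i$ lies outside $H$.

Repeat these last tuples, of which there are at most $b$, to the length of the
longest, and concatenate them. The result is $1/(64b)$-robust and has average
word length at most $k$. Replacing every word longer than $128bk$ by the
identity leaves a $1/(128b)$-robust tuple.
\end{proof}

Robustness says that many entries move the coset $H$. We next obtain blocks of
bounded size that spread this coset over many others.

\begin{proposition}
\label{prop:blocks}
For every integer $s\geq2$ and every $\eta>0$ there is $C$ such that, for every
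$k$, there are $m_0\leq Ck$ tuples $B_1,\ldots,B_{m_0}$ in $F_k$ with the
following properties. They have a common size $t\leq C$, their entries have
length at most $Ck$, and every subgroup $H$ of index at least $s$ satisfies
\begin{equation}
\label{eq:spread}
\frac1{m_0}\sum_{u=1}^{m_0}\max_{g\in F_k}\frac{|B_u\cap Hg|}{t}
\leq\frac1s+\eta.
\end{equation}
\end{proposition}

\begin{proof}
Consider a finite list $(K_u)$ of subgroups of $F_k$. For a subgroup $H$, let
$O_u$ be the orbit of the coset $H$ under $K_u$. Let $p_j$ be the supremum,
over all $H$ of index greater than $j$, of the fraction of $u$ with
$|O_u|\leq j$. In particular, a proper subgroup contains at most a fraction
$p_1$ of the $K_u$.

Given $\lambda$, form the new list $(\langle K_u,K_v\rangle)_{(u,v)\in E}$,
with $E$ as in Lemma~\ref{lem:expander}. We claim that its parameters satisfy
\begin{equation}
\label{eq:step}
p_j'\leq p_j,\qquad
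p_1'\leq p_1^2+\lambda,\qquad
p_j'\leq2p_{j-1}+p_1+\lambda\quad(j\geq2).
\end{equation}
The first two inequalities follow directly from Lemma~\ref{lem:expander}. For
the third, let $H$ have index greater than $j$. At most a fraction $2p_{j-1}$
of the pairs have $|O_u|<j$ or $|O_v|<j$. For any other pair, if the orbit
under $\langle K_u,K_v\rangle$ has at most $j$ points, then $O_u=O_v$ is a set
$O$ of exactly $j$ cosets. The setwise stabilizer of such a set $O$ is a proper
subgroup, since $F_k$ acts transitively on more than $j$ cosets. It contains
every $K_u$ with $O_u=O$. Hence each of the disjoint sets $\{u:O_u=O\}$ has
density at most $p_1$, and Lemma~\ref{lem:expander} proves the claim.

Start from the cyclic groups generated by the entries of the tuple in
Proposition~\ref{prop:base}, so that $p_1\leq1-\gamma$. By \eqref{eq:step},
finitely many steps make $p_1$ as small as we wish. Once
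$p_1,\ldots,p_{j-1}$ are small, one more step makes $p_j$ small as well. We
thus reach $p_{s-1}\leq\eta/2$, and neither the number of steps nor the values
of $\lambda$ depend on $k$. The final list has $m_0=O(k)$ members. Each is
generated by $r$ words of length $O(k)$, with $r$ independent of $k$.

Take $T$ from Lemma~\ref{lem:walk} for $r$, $s$ and $\eta/2$, and let $B_u$ be
its image under the resulting epimorphism $F_r\to K_u$. If $|O_u|\geq s$, then
the preimage $L$ of $H$ in $F_r$ has index at least $s$, and the preimage of
$Hg$ is empty or a right coset of $L$. So the $u$th term in \eqref{eq:spread}
is at most $1/s+\eta/2$. The other terms contribute at most $\eta/2$ to the
average.
\end{proof}

We can now describe the codes used in the rest of the paper.

\begin{definition}
\label{def:code}
Fix blocks as in Proposition~\ref{prop:blocks} and a positive multiple $m$ of
$m_0$. Repeat the list of blocks to obtain $B_1,\ldots,B_m$, write
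$B_u=(h_{u,i})_{i\in[t]}$, and put $V:=[m]\times[t]$. For
$y=(y_1,\ldots,y_m)\in F_k^m$ and $v=(u,i)\in V$, put $g_v:=h_{u,i}y_u$. For a
list $\Gamma=((v_a,v_a'))_{a\in[n]}$ of pairs in $V^2$, put
\[
A(\Gamma,y):=\bigl(g_{v_a}g_{v_a'}^{-1}\bigr)_{a\in[n]}.
\]
\end{definition}

\begin{corollary}
\label{cor:large}
For every $s\geq2$ and $0<\eta\leq1/2$ there is $\kappa\geq2$, independent of
$k$ and $m$, such that $m_0\leq\kappa k$ and the following holds. Let
$n\geq\kappa m$, and let $\Gamma$ consist of $n$ independent uniform pairs.
With probability at least $1-e^{-\eta^2n}\geq2/3$,
\[
|A(\Gamma,y)\cap H|\leq(1/s+2\eta)n
\]
for every $y\in F_k^m$ and every subgroup $H$ of index at least $s$.
\end{corollary}

\begin{proof}
Partition $V$ according to the coset $Hg_v$. Right multiplication by $y_u$
permutes the cosets, so by \eqref{eq:spread} every class has size at most
$(1/s+\eta)|V|$. The element $g_vg_{v'}^{-1}$ lies in $H$ exactly when $v$ and
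$v'$ are in the same class. Apply Lemma~\ref{lem:pairs} with $\alpha=1/s+\eta$.
\end{proof}

\section{Random Universal Codes}
\label{sec:random}

For $s=3$, Corollary~\ref{cor:large} leaves only the subgroups of index $2$.
These are the kernels of the nontrivial homomorphisms $\chi:F_k\to\{\pm1\}$,
which we call characters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s=3$ and $\eta=1/12$ in Corollary~\ref{cor:large}, so that
$1/s+2\eta=1/2$. Put
\[
\theta:=1-2\delta,\qquad I:=1-H_2(\delta),\qquad n_0:=k/I.
\]
Choose $\delta_0$ so that $I\leq\kappa^{-2}$ and $\theta\leq1/(32\kappa)$
whenever $\delta_0\leq\delta<1/2$. Then $\kappa m_0\leq n_0$. Let $m$ be the
largest multiple of $m_0$ with $\kappa m\leq n_0$. We have
$m\geq n_0/(2\kappa)$, and hence
\begin{equation}
\label{eq:small}
4\theta n_0\leq m/4.
\end{equation}

\medskip\noindent\emph{The measure.}
For a character $\chi$, put
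\[
\beta_\chi:=\frac1{|V|}\sum_{v\in V}\chi(g_v)
=\frac1m\sum_{u=1}^m\chi(y_u)\Bigl(\frac1t\sum_{i=1}^t\chi(h_{u,i})\Bigr).
\]
Choose the $y_u$ independently and uniformly from $\cH_k$. If $\chi\neq1$, the
$\chi(y_u)$ are independent uniform signs, so
$\bbE e^{x\beta_\chi}\leq e^{x^2/(2m)}$ for every real $x$. With $\xi$ an
independent standard Gaussian, it follows that
\[
\bbE e^{m\beta_\chi^2/4}=\bbE e^{\xi\sqrt{m/2}\,\beta_\chi}
\leq\bbE e^{\xi^2/4}=\sqrt2.
\]
We may therefore fix $y\in\cH_k^m$ such that
\begin{equation}
\label{eq:bias}
\sum_{\chi\neq1}e^{m\beta_\chi^2/4}\leq2^{k+1}.
\end{equation}
Let $\bbP_k$ be the law of $g_vg_{v'}^{-1}$ for independent uniform
$v,v'\in V$. Its words have length $O(k)$, with an absolute constant, and the
mean of $\chi$ under $\bbP_k$ is $\beta_\chi^2$. A tuple $A$ of $n$ independent
samples has the law of $A(\Gamma,y)$ for a uniform $\Gamma$.

\medskip\noindent\emph{Rates below $I$.}
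Suppose that $n_0\leq n\leq4n_0$. By Lemma~\ref{lem:tilt}, Markov's inequality,
and \eqref{eq:small},
\begin{equation}
\label{eq:first}
\bbP\bigl[|A\cap\ker\chi|>(1-\delta)n\bigr]
\leq2^{-nI}(1+\theta\beta_\chi^2)^n
\leq2^{-nI}e^{m\beta_\chi^2/4}.
\end{equation}
Together with \eqref{eq:bias} and Corollary~\ref{cor:large}, this gives
\[
\bbP[\delta(A;F_k)<\delta]\leq2^{k+1-nI}+e^{-n/144}.
\]
Now let $\rho<I$ and $n=\lceil k/\rho\rceil$. If $n\leq4n_0$, the last bound
tends to zero. Otherwise, split $A$ into a bounded number of tuples with sizes
between $3n_0/2$ and $4n_0$. With probability tending to $1$ all of them are
$\delta$-robust, and then so is $A$.

\medskip\noindent\emph{Rates above $I$.}
Let $\rho>I$ and $n=\lceil k/\rho\rceil$. Choose $\delta'<\delta$ such that
$I':=1-H_2(\delta')<\rho$ and $\theta':=1-2\delta'\leq4\theta/3$. For large $k$
we have $n\leq n_0$ and $\mu:=2^{k-nI'}\geq1$. Also $3\theta'n\leq m/4$ by
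\eqref{eq:small}.

Let $X$ count the characters $\chi\neq1$ with
$|A\cap\ker\chi|>(1-\delta')n$. Every kernel has measure
$(1+\beta_\chi^2)/2\geq1/2$, so the usual estimate for binomial tails
\cite[Lemma~2.1]{BL} gives $\bbE X\geq2^{-o(k)}\mu$. The argument for
\eqref{eq:first} gives $\bbE X\leq2\mu$. Applying Lemma~\ref{lem:tilt} to two
distinct nontrivial characters $\chi,\psi$, we find that both are counted with
probability at most
\[
2^{-2nI'}\bigl(1+\theta'\beta_\chi^2+\theta'\beta_\psi^2
+\theta'^2\beta_{\chi\psi}^2\bigr)^n
\leq\frac{2^{-2nI'}}3\Bigl(e^{m\beta_\chi^2/4}+e^{m\beta_\psi^2/4}
+e^{m\beta_{\chi\psi}^2/4}\Bigr).
\]
Here we used $1+x\leq e^x$ and the inequality of arithmetic and geometric
means. By \eqref{eq:bias}, $\bbE X^2\leq2\mu+2\mu^2\leq4\mu^2$. Therefore
$\bbP[X>0]\geq(\bbE X)^2/\bbE X^2\geq2^{-o(k)}$.

The variable $Y:=\max_{\chi\neq1}|A\cap\ker\chi|$ changes by at most $1$ when
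one sample changes, and it exceeds $(1-\delta')n$ with probability at least
$2^{-o(k)}$. The bounded differences inequality forces
$\bbE Y\geq(1-\delta')n-o(n)$. A second application shows that
$Y>(1-\delta)n$ with probability tending to $1$, and then $A$ is not
$\delta$-robust.
\end{proof}

We turn to Theorem~\ref{thm:range}. The entries of $A(\Gamma,y)$ satisfy a
relation along each cycle of the graph $\Gamma$. The next lemma shows that
every robust tuple of short words has relations on few entries. Its proof
applies the intermediate-size argument of Aizenman and Lebowitz \cite{AL} to
the labelled graphs of Stallings \cite{Sta}. Call a nonempty set of entries
\emph{zero-sum} if their images in $\bbF_2^k$ add up to zero.

\begin{lemma}
\label{lem:relation}
Let $A$ be an $n$-tuple of words of length at most $\ell$ that generates $F_k$
after the deletion of any $d+1$ entries, where $1\leq d<n$. Then $A$ has a
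zero-sum set of size at most $4L$, where $L:=\lceil(2n/d)\ln(n\ell)\rceil+2$.
\end{lemma}

\begin{proof}
Suppose not. Then any $j\leq4L$ entries are linearly independent in
$\bbF_2^k$. They therefore generate a subgroup of rank $j$ and form a free
basis of it.

Take a wedge of $n$ loops, subdivided and labelled so as to spell the entries.
It has at most $n\ell$ vertices. A \emph{null path} is a nonempty
non-backtracking path whose label is trivial in $F_k$. Its \emph{support} is
the set of loops of which it uses an edge. By the preceding paragraph, the
support of a closed null path has size greater than $4L$. Consequently, two
null paths with the same initial and terminal vertices and with supports of
size at most $2L$ are equal.

Thus at most $(n\ell)^2$ null paths have a support of size in $(L,2L]$. If we
choose $d$ loops independently at random, each such support is missed with
probability at most $e^{-dL/n}<(n\ell)^{-2}$. So we may delete at most $d$
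loops that together meet all these supports.

The remaining entries generate $F_k$ redundantly, so the remaining graph
contains a closed null path. Among its null paths with support of size greater
than $L$, choose a shortest one. By free reduction, this path is either a
concatenation of two null paths, or is obtained from a null or empty path by
adding an edge at each end. Its support therefore has size at most
$\max\{2L,L+2\}=2L$. This contradicts the choice of the deleted loops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Suppose that $\Range(\cG)\geq1/2$, so that $R_{\cG}(\delta)>0$ for every
$\delta<1/2$. Let $f(\chi)$ be the mean of $\chi$ under $\bbP_k$, and put
$b_k:=\max\{0,\max_{\chi\neq1}f(\chi)\}$. Then $b_k\to0$. Indeed, if
$b_k\geq\varepsilon>0$ along a subsequence, some subgroup of index $2$ has
measure at least $(1+\varepsilon)/2$, and the law of large numbers gives
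$R_{\cG}(1/2-\varepsilon/4)=0$.

The probability that $j$ given samples form a zero-sum set is
$\pi_j=2^{-k}\sum_\chi f(\chi)^j$. For odd $j$, the inequality $\pi_j\geq0$
bounds the negative terms by the positive ones, so
$2^{-k}\sum_\chi|f(\chi)|^j\leq2(2^{-k}+b_k^j)$. Since $|f|\leq1$, we obtain
\[
\pi_j\leq2(2^{-k}+b_k^{j-1})\qquad(j\geq2).
\]

Choose $\rho$ such that $\cG$ is $(1/4,\rho)$-GV, and put
$n:=\lceil k/\rho\rceil$. Fix $0<\alpha<1/20$ so small that, for large $k$, at
most $2^{k/2}$ subsets of $[n]$ have size at most $2\alpha n$. The probability
that an $n$-sample has a zero-sum set of size between $\alpha n$ and
$2\alpha n$ is then at most
\[
2^{k/2+1}\bigl(2^{-k}+b_k^{\alpha n-1}\bigr)\longrightarrow0.
\]
However, for large $k$ every $1/4$-robust sample has such a set. While fewer
than $\alpha n$ entries have been removed, Lemma~\ref{lem:relation} applies to
the rest with $d=\lfloor n/8\rfloor$. It provides a zero-sum set of size
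$o(k)$, which we remove. The union of the removed sets is zero-sum and has the
required size. This contradicts the choice of $\rho$.
\end{proof}

\section{Codes in Finitely Generated Groups}
\label{sec:groups}

For $q\geq3$, the group $F_k$ has far more than $q^k$ subgroups of index $q$,
so a single union bound would lose a constant factor in the rate. Instead we
fix $\Gamma$ and choose the $y_u$ one chief factor at a time. The following
standard count bounds the number of subgroups that appear at each step.

\begin{lemma}
\label{lem:chief}
Let $G$ be a finite group generated by $k\geq1$ elements, and let $N$ be a
minimal normal subgroup. At most $q^{k+q!}$ maximal subgroups of index $q$ in
$G$ fail to contain $N$.
\end{lemma}

\begin{proof}
Let $M$ be such a subgroup and $K$ its normal core. Then $K\cap N=1$, so
$K\leq C:=C_G(N)$. If $K=C$, then $M/C$ is a subgroup of the fixed group $G/C$,
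whose order is at most $q!$. This gives at most $2^{q!}$ choices.

Otherwise $C\not\leq M$, so $G=MC$. Then $M\cap N$ is normal in $G$, and hence
trivial. Thus $M$ is a complement to $N$, and $|N|=q$. A complement is
determined by its intersections with the cosets of $N$ containing the $k$
generators, which gives at most $q^k$ choices. Finally,
$q^k+2^{q!}\leq q^{k+q!}$.
\end{proof}

The entries of $A(\Gamma,y)$ are not independent when only $y$ is random. We
control their dependence by the high-temperature expansion familiar from the
Potts model.

\begin{proof}[Proof of Theorem~\ref{thm:qary}]
Let $\cM$ be the finite set of maximal subgroups of index $q$ in $F_k$. For a
quotient as in the theorem, the preimage of a proper subgroup either has index
greater than $q$ or belongs to $\cM$. It suffices to find an $n$-tuple with at
most $(1-\delta)n$ entries in each subgroup of these two kinds.

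Take $s=q+1$ and $\eta=1/(2q(q+1))$ in Corollary~\ref{cor:large}, so that
$1/s+2\eta=1/q<1-\delta$. Let $\theta$ be as in Lemma~\ref{lem:tilt}, and put
$\tau:=(q-1)\theta$. Choose $\delta_q$ so that $1-H_q(\delta)\leq\kappa^{-2}$
and $4e^2\kappa\tau\leq1$ whenever $\delta_q\leq\delta<1-1/q$. Then
$\kappa m_0\leq n$. Let $m$ be the largest multiple of $m_0$ with
$\kappa m\leq n$, so that $n\leq2\kappa m$.

\medskip\noindent\emph{The choice of $\Gamma$.}
Each pair in $\Gamma$ determines two block indices in $[m]$, possibly equal.
Call $S\subseteq[n]$ \emph{leafless} if no value occurs exactly once among the
$2|S|$ block indices of its pairs, and put
\[
Z:=\sum_{S\text{ leafless}}\tau^{|S|}.
\]
A leafless set of size $j\geq1$ uses at most $j$ blocks. For a uniform $\Gamma$
and $j\leq m$, this has probability at most
$\binom mj(j/m)^{2j}\leq(ej/m)^j$, and the last bound is trivial for $j>m$.
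Hence
\[
\bbE Z\leq1+\sum_{j\geq1}\binom nj\tau^j\Bigl(\frac{ej}m\Bigr)^j
\leq\sum_{j\geq0}\Bigl(\frac{e^2\tau n}m\Bigr)^j\leq2.
\]
We may therefore fix $\Gamma$ such that $Z\leq4$ and the conclusion of
Corollary~\ref{cor:large} holds. This deals with all subgroups of index greater
than $q$, for every $y$.

\medskip\noindent\emph{The choice of $y$.}
The intersection of the members of $\cM$ is a normal subgroup of finite index.
Choose normal subgroups $F_k=N_0>N_1>\cdots>N_r$, ending in this intersection,
such that $N_{j-1}/N_j$ is a minimal normal subgroup of $F_k/N_j$. We show by
induction on $j$ that some $y$ satisfies
\begin{equation}
\label{eq:lift}
|A(\Gamma,y)\cap M|\leq(1-\delta)n
\quad\text{for every }M\in\cM\text{ containing }N_j.
\end{equation}
The case $j=0$ is vacuous, and the case $j=r$ proves the theorem.

Suppose that $y$ works for $j-1$. Replace each $y_u$ by $y_uz_u$, where the
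$z_u$ are independent and uniform in a transversal of $N_j$ in $N_{j-1}$. This
does not affect membership in subgroups containing $N_{j-1}$. Let $M\in\cM$
contain $N_j$ but not $N_{j-1}$. By maximality, $N_{j-1}/N_j$ acts transitively
on the $q$ cosets of $M$, so each coset $Mh_{u,i}y_uz_u$ is uniformly
distributed.

Put $\zeta_a:=q-1$ if the $a$th entry of the new tuple lies in $M$, and
$\zeta_a:=-1$ otherwise. Suppose that $S\subseteq[n]$ is not leafless, and that
the block $u$ occurs only once, in the pair $a\in S$. Condition on all $z_{u'}$
with $u'\neq u$. Then $\zeta_a$ has mean zero, while the other variables
$\zeta_{a'}$, $a'\in S$, are fixed. Thus $\bbE\prod_{a\in S}\zeta_a=0$. Since
$|\zeta_a|\leq q-1$, expanding the product gives
\[
\bbE\prod_{a=1}^n(1+\theta\zeta_a)\leq Z\leq4.
\]
By Lemma~\ref{lem:tilt} and Markov's inequality, $M$ violates \eqref{eq:lift}
with probability at most $4q^{-n(1-H_q(\delta))}\leq4q^{-k-q!-3}$. By
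Lemma~\ref{lem:chief}, the probability that some $M$ does so is at most
$4q^{-3}<1$. This completes the induction.
\end{proof}

\section{Examples}
\label{sec:examples}

By \cite{BL}, a family of finite groups with uniform measures has good random
codes exactly when it has uniform polynomial maximal-subgroup growth. No growth
condition is needed once the measures may be chosen.

\begin{corollary}
\label{cor:families}
Let $q\geq2$ and $0<\delta<1-1/q$. There is $\rho=\rho(q,\delta)>0$ such that
every family of nontrivial finitely generated groups with no proper subgroup of
index less than $q$ is $(\delta,\rho)$-GV for suitable measures.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:large} with $k=\rk(G_i)$, $s=q$,
$2\eta=1-1/q-\delta$, $m=m_0$, and $y=(1,\ldots,1)$. Take $\rho=\kappa^{-2}$,
and push the law of $g_vg_{v'}^{-1}$ forward along an epimorphism $F_k\to G_i$.
\end{proof}

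\begin{example}
The powers $A_\ell^{\ell!}$ of the alternating groups have no good uniform
random codes \cite{BL}. The least index of a proper subgroup tends to infinity
along this family. By Corollary~\ref{cor:families}, for every $\delta<1$ the
family is $(\delta,\rho)$-GV for some $\rho>0$ and suitable measures.
\end{example}

\begin{example}
A perfect group has no proper subgroup of index less than $5$, because $S_4$ is
solvable. By Theorem~\ref{thm:qary}, for $\delta_5\leq\delta<4/5$ a single
tuple of $\lceil(k+123)/(1-H_5(\delta))\rceil$ words is $\delta$-robust in
every nontrivial perfect group on $k$ generators.
\end{example}

We end with the opposite extreme of small distances, where our result is sharp
only up to a constant.

\begin{corollary}
\label{cor:small}
For all integers $1\leq d\leq k$ there is a tuple of $k+O(d\log(2k/d))$
elements of $F_k$ with at least $d$ entries outside every proper subgroup. In
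particular, for small fixed $\delta>0$ and large $k$, there are $\delta$-robust
universal codes of rate $1-O(H_2(\delta))$.
\end{corollary}

\begin{proof}
The tuples $W_j$ with $j\leq\lceil\log_2d\rceil$ in the proof of
Proposition~\ref{prop:base} have $r=O(d\log(2k/d))$ entries in total, and
$r\geq d$. These entries define a homomorphism $F_r\to F_k$. Take the image of
a $\gamma$-robust tuple of size $O(r)$ in $F_r$, repeat it until its size is at
least $d/\gamma$, and append $x_1,\ldots,x_k$.

If a proper subgroup $H$ omits fewer than $d$ of the $x_i$, then by (a) it
omits an entry of one of these $W_j$. Its preimage in $F_r$ is then proper, so
$H$ omits at least $d$ entries of the repeated tuple. For the last assertion,
take $d=\lceil2\delta k\rceil$; the tuple then has at most $2k$ entries when
$\delta$ is small and $k$ is large.
\end{proof}

\end{document}
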